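\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\defn}{\triangleq}
\newcommand{\eu}[1]{\left\|#1\right\|_{2}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Proving the Byzantine Detectability Criterion\\
Without Estimating the Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete memoryless network in which an i.i.d.\ source
reaches its destination only through two untrusted relays. For attacks
whose empirical transition matrix asymptotically factors over the
relays, a theorem of Cao, Wong, Lv, Gao and Yang says that detection is
possible exactly when the channel is non-manipulable. We give a short
proof from the law of large numbers, compactness and the triangle
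inequality. The decision statistic is a nondecreasing function of the
distance between the observed and nominal output distributions, and has
no tuning parameter. The probabilities of both error events tend to
zero, and so do the conditional error probabilities when the
conditioning events have probability bounded away from zero. The
original statement asks only that these events have positive
probability. We show that it is false in that literal form.
\end{abstract}

\section{Introduction}

A destination that hears its source only through relays has to rely on
nodes that it does not control. Any of them may mount a Byzantine
attack, replacing the symbols entrusted to it by others. One therefore
wants to know on which channels such an attack must leave a visible
trace.

One group of defenses relies on secrecy. Examples are tracing symbols
hidden from the relay \cite{mao}, and algebraic manipulation detection
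codes supported by secret transmission \cite{he}.

A second group relies on a clean reference, that is, on symbols the
relay cannot touch. Graves and Wong \cite{graves} let a node of a two-way
network use its own transmission as the reference, and they characterize
detectability by a channel condition called non-manipulability. Gaussian
networks with a clean reference are treated in \cite{gauss1,gauss2}.

With neither secret nor reference, two relays can still be checked
against each other. This was done for independent and identically
distributed (i.i.d.) attacks in \cite{cao13}. Cao, Wong, Lv, Gao and Yang
\cite[Theorem~1]{cao16} extended the non-manipulability criterion to all
attacks whose empirical transition matrix asymptotically factors over
the relays. Theirs is the only proof of this extension that we know. It
first estimates the attack by optimizing over a data-dependent set, with
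a tolerance tuned to the attack size that is to be detected. It then
controls the estimate by studying the directional derivatives of a
polynomial, arguing that the polynomial increases along rays near the
honest action, and inverting its radial minimum
\cite[Lemmas~3 and~4]{cao16}.

This paper shows that both steps can be dropped. We make two
contributions.
\begin{enumerate}
\item We prove the criterion for the same channels and attacks, with
each of its two error bounds coming from one triangle inequality. A
single statistic serves for all attack sizes. It is a monotone function
of the distance that \cite[Section~V]{cao16} uses as a heuristic. The
conditional error bounds hold for conditioning events whose probability
is bounded away from zero. See Theorem~\ref{thm:main}.

\item We show that this proviso, which is missing from the statement in
\cite{cao16}, cannot be removed on any channel in which a relay has at
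least two letters. See Proposition~\ref{prop:rare}.
\end{enumerate}

Several ingredients are borrowed. Our Lemma~\ref{lem:type} is
\cite[Lemma~2]{cao16} with a shorter proof, and the necessity argument is
that of \cite{cao16}. The idea of taking the largest attack compatible
with a given discrepancy is in \cite{graves,cao16}. Evaluating a modulus
of continuity at twice a distance is familiar from minimum distance
estimation \cite{donoho}, and a similar passage from an exact condition
to an approximate one is made for another Byzantine problem in
\cite[Lemma~4]{anil}. The simplification comes from using the modulus,
evaluated at twice the \emph{observed} distance, as the statistic itself.
No result of these papers is assumed.

Section~II sets up the model and Section~III states the results.
Section~IV works through examples, and Section~V concludes. The
proposition is proved in Appendix~A and the theorem, independently, in
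Appendix~B.

\section{System Model}

\subsection{Notation}
All alphabets are finite. A probability mass function (PMF) is a column
vector, and a stochastic matrix is one whose columns are PMFs. We write
$\eu{\cdot}$ for the Euclidean or Frobenius norm, $\otimes$ for the
Kronecker product and $I$ for an identity matrix. The type (empirical
PMF) of $x^n$ is $\varPi_{x^n}$. The conditional type $\varPi_{z^n|x^n}$
is the stochastic matrix whose column $\mathsf{x}$ is the type of
$(z_i: x_i=\mathsf{x})$. If $\mathsf{x}$ does not occur in $x^n$, we use
the corresponding column of $I$. Thus
$\varPi_{z^n}=\varPi_{z^n|x^n}\varPi_{x^n}$. Limits of random quantities
are in probability, as $n\to\infty$.

\subsection{Channel Model}
The model is that of \cite{cao16}. An i.i.d.\ sequence $X^n$ crosses a
memoryless channel, and relay $m\in\{1,2\}$ receives
$U_m^n\in\mathcal{U}_m^n$. The pairs $\bU_i=(U_{1,i},U_{2,i})$ are
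therefore i.i.d., with PMF $p\defn P_{U_1,U_2}$. Each letter of
$\mathcal{U}_m$ has positive marginal probability, as the conditional
types in \cite{cao16} require, but $p$ may have zero entries.

Relay $m$ sends $V_m^n\in\mathcal{U}_m^n$, and we put
$\bV_i=(V_{1,i},V_{2,i})$. The second hop is memoryless with stochastic
matrix $K\defn P_{Y|V_1,V_2}$: given $(\bU^n,\bV^n)$, the destination's
symbols $Y_i$ are independent with PMFs $K(\cdot|\bV_i)$. The destination
knows the \emph{observation channel} $(p,K)$. Under faithful forwarding,
$\bV^n=\bU^n$, the sequence $Y^n$ is i.i.d.\ with PMF $q\defn Kp$.

\subsection{Malicious Relays}
A relay action specifies, for each $n$, a conditional law of $\bV^n$
given $(X^n,\bU^n)$ whose $V_m^n$-marginal depends only on $U_m^n$, for
$m=1,2$.

\begin{define}\textbf{(Admissible action)}
A relay action is admissible if
\begin{equation}\label{eq:factor}
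\big[\varPi_{\bV^n|\bU^n}
-\varPi_{V_1^n|U_1^n}\otimes\varPi_{V_2^n|U_2^n}
\big]_{\mathsf{v},\mathsf{u}}\to0
\end{equation}
for all $\mathsf{u},\mathsf{v}\in\mathcal{U}_1\times\mathcal{U}_2$ with
$p(\mathsf{u})>0$.
\end{define}
This is the family \cite[Eq.~(7)]{cao16}; pairs with $p(\mathsf{u})=0$
almost surely never occur.

Let $\mathcal{S}$ be the compact set of pairs $W=(W_1,W_2)$, where $W_m$
is a $|\mathcal{U}_m|\times|\mathcal{U}_m|$ stochastic matrix. Define
\[
\Delta(W)\defn\eu{W_1-I}+\eu{W_2-I}.
\]
The realized attack and its size are
\[
\Phi_n\defn\big(\varPi_{V_1^n|U_1^n},\varPi_{V_2^n|U_2^n}\big),
\qquad \Delta_n\defn\Delta(\Phi_n).
\]
Faithful forwarding is admissible and has $\Delta_n=0$.

\section{Main Results}

If the relays independently pass their symbols through $W_1$ and $W_2$,
each output symbol has PMF
\[
Q(W)\defn K(W_1\otimes W_2)p.
\]

\begin{define}\textbf{(Non-manipulability \cite{cao16})}
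The channel $(p,K)$ is non-manipulable if $W\in\mathcal{S}$ and $Q(W)=q$
force $W=(I,I)$.
\end{define}

A decision statistic is a real function $D(Y^n)$, given for each $n$. It
may depend on the channel, but not on the relay action or on the
constants $\delta,\epsilon,\kappa$ below.

\begin{theorem}\label{thm:main}\textbf{(Maliciousness detectability)}
The observation channel is non-manipulable if and only if there are a
decision statistic $D(Y^n)$ and a function $\varepsilon(\delta)$, tending
to $0$ as $\delta\to0$, with the following properties. For every
admissible action, every sufficiently small $\delta>0$, all
$\epsilon,\kappa>0$ and all sufficiently large $n$,
\begin{enumerate}
\item $\Pr\{D(Y^n)>\delta\mid\Delta_n>\delta\}\ge1-\epsilon$\\
whenever $\Pr\{\Delta_n>\delta\}\ge\kappa$;
\item $\Pr\{D(Y^n)>\varepsilon(\delta)\mid\Delta_n\le\delta\}\le\epsilon$\\
whenever $\Pr\{\Delta_n\le\delta\}\ge\kappa$.
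\end{enumerate}
\end{theorem}

Our statistic is built from the size of the largest attack that moves
the output PMF by at most $t\ge0$:
\begin{equation}\label{eq:omega}
\omega(t)\defn\max\{\Delta(W):W\in\mathcal{S},\ \eu{Q(W)-q}\le t\}.
\end{equation}
The maximum is over a compact set that contains $(I,I)$ and grows with
$t$, so $\omega$ is well defined and nondecreasing. On a non-manipulable
channel, both properties hold for \emph{every} $\delta>0$ with
\begin{equation}\label{eq:D}
D(Y^n)\defn\omega\big(2\eu{\varPi_{Y^n}-q}\big),
\qquad\varepsilon(\delta)\defn\omega(6\delta).
\end{equation}
In particular, the test $D(Y^n)>\delta$ simply compares
$\eu{\varPi_{Y^n}-q}$ with a fixed threshold.

For the negative results we need one consequence of Property~2). Write
$\Pr_0$ for probability when $Y^n$ is i.i.d.\ with PMF $q$. Given
$\delta>0$, apply Property~2) to faithful forwarding, at a small level
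$\delta'$ with $\varepsilon(\delta')\le\delta$. This shows that any
statistic with that property satisfies
\begin{equation}\label{eq:null}
\Pr\nolimits_0\{D(Y^n)>\delta\}\to0\quad\text{for every }\delta>0.
\end{equation}

We now compare Theorem~\ref{thm:main} with its original formulation.
There too the statistic is chosen before $\delta$, although the
construction in \cite{cao16} uses a tolerance equal to $\delta$. The order
matters, since the constant $D=2\delta$ would have both properties on
every channel, with $\varepsilon(\delta)=2\delta$.

The one change in the statement is that \cite{cao16} prints ``$>0$''
where we have ``$\ge\kappa$''. As $\epsilon$ and $\kappa$ are arbitrary,
our two properties are equivalent to
\begin{align*}
\Pr\{D(Y^n)\le\delta,\ \Delta_n>\delta\}&\to0,\\
\Pr\{D(Y^n)>\varepsilon(\delta),\ \Delta_n\le\delta\}&\to0.
\end{align*}
These joint probabilities are also what the argument of
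\cite[Appendix~B]{cao16} bounds, and the earlier
\cite[Theorem~1]{graves} explicitly excludes conditioning events whose
probability tends to zero. Read literally, the printed version is false.

\begin{proposition}\label{prop:rare}
On every observation channel with $|\mathcal{U}_1|\ge2$ or
$|\mathcal{U}_2|\ge2$, there is an admissible action with the following
property. For each $\delta\in(0,1)$ we have $\Pr\{\Delta_n>\delta\}>0$
for all large $n$, while every decision statistic with Property~2)
satisfies
\[
\Pr\{D(Y^n)>\delta\mid\Delta_n>\delta\}\to0.
\]
\end{proposition}

The reason is that convergence in probability says nothing about rare
events. When \eqref{eq:factor} and $\varPi_{\bU^n}\to p$ remain true after
the conditioning, our proof needs no $\kappa$; see the remark in
Appendix~B.

\section{Examples}

Let $U_1=U_2=X$ be a bit with $\Pr\{X=1\}=\theta\in(0,1)$, and let
$Y=(V_1,V_2)$.

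\subsection{Non-Manipulable and Manipulable Channels}
Suppose that the relays use a pair $W$ with $Q(W)=q$. Given $X$, their
outputs are independent and almost surely equal. Hence both equal $f(X)$
for some function $f$, and $f(X)$ has the law of $X$. For $\theta\ne1/2$
this forces $f$ to be the identity, so the channel is non-manipulable.
For $\theta=1/2$ both relays can flip every bit, so it is manipulable.

\subsection{A Deterministic Rare Attack}
The action in Appendix~A uses shared randomness, which the model allows.
Forbidding it would not rescue the literal statement. Take $\theta=1/3$
and any $D$ with Property~2). Choose a binary word $v^n$ that minimizes
$D$ when both relays send it. By \eqref{eq:null}, for each
$\delta\in(0,1)$ the minimum is at most $\delta$ for all large $n$.

Let each relay send $v^n$ if it receives the bitwise complement of
$v^n$, and forward faithfully otherwise. The complement arrives with
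positive probability at most $(2/3)^n$, so the action is admissible. When
it arrives $\Delta_n\ge2\sqrt2$, and otherwise $\Delta_n=0$. Therefore
$\Pr\{D(Y^n)>\delta\mid\Delta_n>\delta\}=0$ for all large $n$.

\section{Conclusions}
For admissible attacks, the non-manipulability criterion rests on two
facts. The output type follows $Q(\Phi_n)$, and on a non-manipulable
channel a small change in $Q$ can come only from a small attack. The
modulus $\omega$ expresses the second fact and also serves as the
detector. The resulting guarantee is that a large attack rarely both
occurs and escapes notice. It does not extend to conditioning on
arbitrarily rare attacks.

\appendices

\section{Proof of Proposition~\ref{prop:rare}}
\begin{IEEEproof}
Assume by symmetry that $|\mathcal{U}_1|\ge2$. Take an event $B_n$ of
probability $1/n$ and a copy $\tilde{\bU}^n$ of $\bU^n$, independent of
each other and jointly independent of $(X^n,\bU^n)$. Put
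$\bV^n=\tilde{\bU}^n$ on $B_n$, and $\bV^n=\bU^n$ otherwise. This is a
relay action, because $V_m^n$ is a function of $U_m^n$ and of randomness
independent of $(X^n,\bU^n)$. Outside $B_n$, both $\Delta_n$ and the left
side of \eqref{eq:factor} vanish. So the action is admissible, and
$A_n\defn\{\Delta_n>\delta\}\subseteq B_n$.

Given $B_n$, the law of large numbers shows that $\varPi_{V_1^n|U_1^n}$
tends to the matrix $M$ whose columns all equal $P_{U_1}$. Since $M$ is
singular, $M-I$ has the eigenvalue $-1$, and $\eu{M-I}\ge1>\delta$. Thus
$\Pr\{A_n\mid B_n\}\to1$. Also, given $B_n$, the sequence $Y^n$ is
i.i.d.\ with PMF $q$. By \eqref{eq:null},
\[
\Pr\{D(Y^n)>\delta\mid A_n\}
\le\frac{\Pr_0\{D(Y^n)>\delta\}}{\Pr\{A_n\mid B_n\}}\to0.
\]
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Sufficiency}
Fix an admissible action, and put
\[
r_n\defn\eu{\varPi_{Y^n}-q},\qquad
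e_n\defn\eu{\varPi_{Y^n}-Q(\Phi_n)}.
\]
The statistic \eqref{eq:D} is then $D(Y^n)=\omega(2r_n)$.

\begin{lemma}\label{lem:type}
For every admissible action, $e_n\to0$.
\end{lemma}
\begin{IEEEproof}
With $T\defn\varPi_{V_1^n|U_1^n}\otimes\varPi_{V_2^n|U_2^n}$, we have
\begin{align*}
\varPi_{Y^n}-Q(\Phi_n)={}&(\varPi_{Y^n}-K\varPi_{\bV^n})\\
&+K(\varPi_{\bV^n|\bU^n}-T)\varPi_{\bU^n}\\
&+KT(\varPi_{\bU^n}-p).
\end{align*}
Entry $\mathsf{y}$ of the first term is the average of the $n$ variables
$1\{Y_i=\mathsf{y}\}-K(\mathsf{y}|\bV_i)$. Given $(\bU^n,\bV^n)$, these
are independent, have mean zero and lie in $[-1,1]$, so the average has
mean square at most $1/n$. The entries of $K$, $T$ and $\varPi_{\bU^n}$
lie in $[0,1]$, and $\varPi_{\bU^n}$ almost surely vanishes where $p$
does. Hence the second term tends to zero by \eqref{eq:factor}, and the
third by the law of large numbers.
\end{IEEEproof}

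Non-manipulability is used only to see that
\begin{equation}\label{eq:mod}
\omega(t)\to0\quad\text{as }t\to0.
\end{equation}
Indeed, for $\delta>0$ the continuous function $\eu{Q(W)-q}$ has no zero
on the compact set $\{W\in\mathcal{S}:\Delta(W)\ge\delta\}$. It is
therefore at least some $c>0$ on that set, and $\omega(t)<\delta$ for
$t<c$.

\subsubsection{Proof of Property 1)}
The triangle inequality gives
$\eu{Q(\Phi_n)-q}\le r_n+e_n\le\max\{2r_n,2e_n\}$. By the definition of
$\omega$,
\begin{equation}\label{eq:lower}
\Delta_n\le\max\{D(Y^n),\ \omega(2e_n)\}.
\end{equation}
So if $\Pr\{\Delta_n>\delta\}\ge\kappa$, then
\[
\Pr\{D(Y^n)\le\delta\mid\Delta_n>\delta\}
\le\kappa^{-1}\Pr\{\omega(2e_n)>\delta\}.
\]
The right side tends to zero by Lemma~\ref{lem:type} and \eqref{eq:mod}.

\subsubsection{Proof of Property 2)}
Fix $W\in\mathcal{S}$, draw one pair $\bU$ from $p$, and pass it through
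$W_1\otimes W_2$ to get $\bV$. Then
$Q(W)-q=E\{K(\cdot|\bV)-K(\cdot|\bU)\}$, and
$\Pr\{V_m\ne U_m\}\le\max_j(1-[W_m]_{j,j})\le\eu{W_m-I}$. The columns of
$K$ have norm at most $1$, so
\[
\eu{Q(W)-q}\le2\Pr\{\bV\ne\bU\}\le2\Delta(W).
\]
At $W=\Phi_n$, the triangle inequality gives $r_n\le2\Delta_n+e_n$, and
hence
\begin{equation}\label{eq:upper}
D(Y^n)\le\omega(4\Delta_n+2e_n).
\end{equation}
So if $\Pr\{\Delta_n\le\delta\}\ge\kappa$, then
\[
\Pr\{D(Y^n)>\omega(6\delta)\mid\Delta_n\le\delta\}
\le\kappa^{-1}\Pr\{e_n>\delta\}.
\]
The right side tends to zero by Lemma~\ref{lem:type}. By \eqref{eq:mod},
$\varepsilon(\delta)=\omega(6\delta)\to0$ as $\delta\to0$. This proves
sufficiency.\hfill$\blacksquare$

\emph{Remark.} Let $A_n$ be either conditioning event, with positive but
arbitrarily small probability. Suppose that \eqref{eq:factor} and
$\varPi_{\bU^n}\to p$ hold conditionally on $A_n$. Since $A_n$ is
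determined by $(\bU^n,\bV^n)$, the proof of Lemma~\ref{lem:type} gives
$e_n\to0$ conditionally on $A_n$. The inequalities \eqref{eq:lower} and
\eqref{eq:upper} hold for every realization, so the corresponding
conditional error probability still tends to zero.

\subsection{Proof of Necessity}
Suppose that $D$ has both properties, but $Q(W)=q$ for some
$W\in\mathcal{S}$ other than $(I,I)$. Let relay $m$ pass each of its
symbols through $W_m$, independently across times and relays. By the law
of large numbers, $\Phi_n\to W$, and each column $\mathsf{u}$ of
$\varPi_{\bV^n|\bU^n}$ with $p(\mathsf{u})>0$ tends to the same column of
$W_1\otimes W_2$. So this action is admissible, and
$\Delta_n\to\Delta(W)>0$. For a sufficiently small $\delta<\Delta(W)$,
Property~1) now gives $\Pr\{D(Y^n)>\delta\}\to1$. But $Y^n$ is i.i.d.\
with PMF $Q(W)=q$, which contradicts
\eqref{eq:null}.\hfill$\blacksquare$

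\end{document}
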